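# Quantum Computational Depth and Worst-Case to Average-Case Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara proved that if $\mathsf{NP}$ is easy on average, then every problem in $\mathsf{UP}$ can be solved in worst-case time $2^{O(n/\log n)}$. The proof rests on computational depth. Cavalar, Goldin, Gray, Hiroka, Hsieh and Morimae introduced quantum computational depth, the number of bits that a quantum machine saves over a classical one in describing a string. They asked what role it plays in quantum average-case complexity.

We show that it is the cost of carrying Hirahara's theorem over to quantum algorithms. If $\mathsf{NP}$ is easy on average for quantum algorithms, then the witness of every $\mathsf{UP}$ instance $x$ can be found in quantum time $2^{qcd(x)/2+O(n/\log n)}$. This is at most $2^{n/2+o(n)}$, whatever the witness length.

Both bounds are optimal for relativizing proofs. For every $\epsilon>0$ we construct a classical oracle relative to which all of $\mathsf{PH}$ is quantumly easy on average, under every quantumly samplable distribution, while $\mathsf{UP}\cap\mathsf{coUP}$ needs quantum time $2^{(1/2-\epsilon)n}$. The same oracle makes time-bounded Kolmogorov complexity exponentially hard to approximate.

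The depth term disappears when $\mathsf{NP}$ is replaced by $\mathsf{QCMA}$. Consequently, exponential worst-case quantum hardness of $\mathsf{UP}$ implies that the local Hamiltonian problem is hard on average for errorless quantum algorithms.

## 1 Introduction

A central goal of complexity theory is to derive average-case hardness of $\mathsf{NP}$ from worst-case hardness. The strongest general results of this kind come from meta-complexity. Hirahara [Hir18, Hir21] proved three implications for errorless average-case algorithms.

1. If $\mathsf{NP}$ is easy on average, then $\mathsf{UP}$ is solvable in time $2^{O(n/\log n)}$.
2. If $\mathsf{PH}$ is easy on average, then $\mathsf{PH}$ is solvable in time $2^{O(n/\log n)}$.
3. If $\mathsf{NP}$ is easy on average, then time-bounded Kolmogorov complexity can be approximated in polynomial time on every input.

The first implication also holds for randomized algorithms [GKLO22], by a proof that relativizes and calls the average-case algorithm only as a subroutine. One would therefore expect it to survive when that subroutine is quantum.

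> *If quantum computers solve $\mathsf{NP}$ on average, how fast can they solve $\mathsf{UP}$ in the worst case?*

**Quantum computational depth.** The main tool of [Hir21] is computational depth [AFvMV06], the drop in the description length of a string when the decoder is given more time. In their study of distribution verification, Cavalar et al. [CGG+25] defined the quantum counterpart
$$qcd^t(x)=uK^t(x)-quK^t(x).$$
Here $2^{-uK^t(x)}$ and $2^{-quK^t(x)}$ are the probabilities that a random classical and a random quantum program output $x$ in time $t$. They used $qcd^t$ as a benchmark for quantum advantage and, citing Hirahara's theorem, left the following question for future work.

> *Does quantum computational depth play a comparable role in quantum average-case complexity?*

### 1.1 Our Results

We give a single answer to both questions, which is tight for relativizing proofs. For $x\in\{0,1\}^n$, let $qcd(x)$ be the maximum of $0$ and of $qcd^t(x)$ over $\mathrm{poly}(n)\le t\le 2^{n^{2/3}}$. We always have $qcd(x)\le n+O(1)$.

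**Worst-case algorithms from quantum depth.**

**Theorem 1.1 (Restated in Theorem 4.1).** *Suppose $\mathsf{DistNP}\subseteq\mathsf{AvgBQP}$. For every $L\in\mathsf{UP}$, a quantum algorithm finds the witness of each $x\in L$ in expected time $2^{qcd(x)/2+O(n/\log n)}$. In particular, $\mathsf{UP}\subseteq\mathsf{BQTIME}(2^{n/2+O(n/\log n)})$. This holds relative to every classical oracle.*

Hirahara's bound therefore survives on instances of small quantum depth. Our main theorem shows that it can fail completely on the others.

**The depth term is necessary.**

**Theorem 1.2 (Restated in Theorem 5.1).** *For every $0<\epsilon<1/4$ there is a classical oracle relative to which the following hold.*

1. *Every language in $\mathsf{PH}$ is in $\mathsf{AvgBQP}$ under every quantumly samplable distribution.*
2. *Some language in $\mathsf{UP}\cap\mathsf{coUP}$ needs quantum time $2^{(1/2-\epsilon)n}$ at every large input length $n$.*
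3. *Distinguishing $K^{\mathrm{poly}(N)}(y)\le N/5$ from $K^{2^{N/10}}(y)>N/2$, for $y\in\{0,1\}^N$, needs quantum time $2^{\Omega(N)}$.*

Two comments are in order. First, this oracle violates the quantum versions of all three implications above. For the first, the relativized worst-case cost jumps from $2^{O(n/\log n)}$ for classical algorithms to essentially $2^{n/2}$ for quantum ones. Second, the coefficient $1/2$ in Theorem 1.1 is optimal for relativizing proofs, both in front of $qcd(x)$ and in front of $n$. Theorem 1.2 concerns relativized worlds and does not refute the unrelativized implications.

**Average-case hardness of quantum verification.** Allowing a quantum verifier in the average-case problem removes the loss.

**Theorem 1.3 (Restated in Theorem 4.1).** *If $\mathsf{UP}\not\subseteq\mathsf{BQTIME}(2^{O(n/\log n)})$, then $\mathsf{DistQCMA}\not\subseteq\mathsf{AvgBQP}$. Hence the local Hamiltonian problem is outside $\mathsf{AvgBQP}$ under some classically samplable distribution.*

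As in [Hir21], the hardness obtained is against errorless algorithms.

### 1.2 Technical Overview

**Starting point: hashing an instance with its witness.** Suppose $x$ has a description of length $k$ and a unique witness $w$. A hash of $(x,w)$ slightly longer than $k$ bits belongs to a sparse $\mathsf{NP}$ language, so an errorless algorithm distinguishes it from random. By a hybrid argument, either $x$ has a shorter description with a slower decoder, or $w$ can be guessed from $x$. The first case cannot keep occurring, and this gives Hirahara's bound.

**What changes for quantum algorithms.** The slower decoder runs the average-case algorithm, so it is now quantum. An $\mathsf{NP}$ verifier cannot check the new description, and the argument cannot be iterated. Returning to a classical description costs $qcd(x)$ bits. A $\mathsf{QCMA}$ verifier can check the new description and avoids this cost.

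**Hiding the hard instances from the hierarchy.** Our oracle gives every $x$ a random witness $f(x)$ and selects a sparse set $X$ of hard instances. A table answers each $\mathsf{PH}$ query unless the answer requires a witness from $X$, in which case it refuses.

The refusals reveal $X$. If the table is stored in the clear, later queries can concentrate on $X$, and the classical theorem shows that hardness must decay. We store the table in Forrelation instances, which quantum algorithms can read and $\mathsf{PH}$ machines cannot. Every $\mathsf{PH}$ query then behaves as if $X$ were independent of it.

**The main difficulties.** First, a quantum algorithm can read the table and feed what it learns into new queries. We therefore show that *all* queries simultaneously have short certificates in terms of the witnesses from $X$. To obtain the optimal exponent, we prove a restriction lemma that works with $m$-bit witnesses whenever $X$ has density slightly below $2^{-m}$.

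Second, Forrelation hides information only from shallow circuits of bounded size. Checking an ordinary certificate requires quantifying over every assignment to the hidden witnesses, which is too expensive. We use certificates that are checked only on assignments of low Hamming weight. They still determine the correct answer.

Third, a quantum sampler might learn $X$ and produce a refused query. We prevent this by thinning $X$ at each larger time scale.

### 1.3 Related Works

**Classical reductions.** Section 4 follows the method of [Hir21] and its randomized version [GKLO22]. The passage from sampling probabilities to short descriptions by hashing is as in [LOZ22], and the quantum decoder is that of Adcock and Cleve [AC02]. Our contribution there is to identify which complexity measure each class of verifiers can use. See [GHL+26] for recent classical work using depth.

**Relativized worlds.** Impagliazzo [Imp11] and Hirahara and Nanashima [HN21] used nested random restrictions to build oracles where $\mathsf{NP}$ is easy on average and hard in the worst case. The latter show that the classical bound $2^{O(n/\log n)}$ is nearly optimal for relativizing proofs. We borrow the refusing table and the nesting from these works.

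Encoding oracle answers in Forrelation instances is due to Aaronson, Ingram and Kretschmer [AIK22], building on Raz and Tal [RT19]. See also [GLM26]. Chen, Morimae and Yamakawa [CMY26] construct a quantum version of Pessiland, where $\mathsf{NP}$ is hard on average but quantum cryptography is absent.

**Quantum meta-complexity.** Chia et al. [CCZZ22] ask for worst-case to average-case reductions for quantum minimum circuit size problems. Saberikamarposhti [Sab26] studies a probabilistic time-bounded quantum Kolmogorov complexity in connection with one-way puzzles.

### 1.4 Open Problems

Theorem 1.3 starts from a problem with classical witnesses, because the proof hashes the witness. We do not know how to treat quantum witnesses.

> *Does exponential worst-case hardness of the local Hamiltonian problem imply its average-case hardness?*

### 1.5 Paper Organization

Section 2 collects the results we use. Section 3 defines the complexity measures and the quantum decoder. Section 4 proves Theorems 1.1 and 1.3, and Section 5 proves Theorem 1.2.

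## 2 Preliminaries

### 2.1 Notations

Logarithms are in base 2. PPT and QPT abbreviate probabilistic and quantum polynomial time. A quantum algorithm is a uniform circuit family, and its running time is its size. Oracles are Boolean functions that may be queried in superposition, and a query of length $\ell$ costs at least $\ell$ steps.

$K^t(y)$ is the length of the shortest deterministic program that outputs $y$ within $t$ steps. In a relativized statement, all machines receive the oracle, including samplers and universal machines.

### 2.2 Average-Case Complexity

We use errorless heuristic schemes in the sense of [BT06].

**Definition 2.1.** Let $\Pi$ be a promise problem and $\mathcal D=(\mathcal D_n)$ an ensemble. We write $(\Pi,\mathcal D)\in\mathsf{AvgBQP}$ if some QPT algorithm $H(y,1^n,1^e)$ with outputs in $\{0,1,\bot\}$ satisfies the following for all $n,e\ge1$.

- **No errors:** For every $y$ in the promise, the output lies in $\{\Pi(y),\bot\}$ with probability at least $3/4$.
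- **Rare refusals:** Call $y$ *refused* if the output is $\bot$ with probability at least $1/4$. A sample from $\mathcal D_n$ is a refused instance in the promise with probability at most $1/e$.

For a class $\mathcal C$, the class $\mathsf{Dist}\mathcal C$ consists of the pairs with $\Pi\in\mathcal C$ and $\mathcal D$ PPT-samplable. We regard $\mathsf{QCMA}$ as a class of promise problems.

### 2.3 Query Algorithms and Shallow Circuits

Boolean circuits have unbounded fan-in. All constants in this subsection are absolute.

**Lemma 2.2 ([BBBV97]).** *Suppose an algorithm makes $R$ queries to $O$. Let $\mu$ be the squared amplitude, summed over its queries, on addresses where $O$ and $O'$ differ. Replacing $O$ by $O'$ changes its acceptance probability by at most $2\sqrt{R\mu}$.*

**Lemma 2.3 (Nisan and Smolensky, see [BdW02]).** *A Boolean function of real degree $r$ has a decision tree of depth at most $2r^4$.*

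**Theorem 2.4 ([Tal17]).** *If a $\pm1$-valued function $\Phi$ has a circuit of size $S$ and depth $D$, then for some $\tau=(O(\log S))^{D-1}$ and all $k$,*
$$\sum_{|B|\ge k}\widehat\Phi(B)^2\le 2\cdot2^{-k/\tau}.\tag{1}$$

**Theorem 2.5 ([RT19]).** *There are $\gamma,c_F>0$ and, for every large $u$, a distribution $\mathcal F_u$ on strings of length $2^{u+1}$ with the following properties.*

1. *A uniform quantum query algorithm running in time $\mathrm{poly}(u)$ accepts a uniform string with probability $1/2$, and a sample of $\mathcal F_u$ with probability at least $1/2+\gamma/u$.*
2. *A circuit of size $S$ and depth $D$ distinguishes $\mathcal F_u$ from uniform with advantage at most $(c_F\log S)^{2D}2^{-u/2}$.*

## 3 Quantum Meta-Complexity

### 3.1 Definitions

Fix an efficient universal machine, and let $U^t(1^n;r)$ be its output after $t$ steps. Let $P^t_r(x)$ be the probability that the quantum circuit described by $U^t(1^n;r)$ outputs $x$. It is $0$ if the description is invalid.

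**Definition 3.1.** For $x\in\{0,1\}^n$ and uniform $r\in\{0,1\}^t$, set
$$uK^t(x)=-\log\Pr_r[U^t(1^n;r)=x],\qquad quK^t(x)=-\log\mathbb E_r[P^t_r(x)],$$
$$sK^t(x)=-\log\Pr_r[P^t_r(x)\ge1/t].$$

The first two are the measures used in [CGG+25], with the conditioning on $1^n$ suppressed. The third counts only those seeds $r$ that a quantum verifier can check.

### 3.2 Properties

Markov's inequality gives
$$quK^t(x)\le sK^t(x)+\log t.\tag{2}$$

We use the standard coding property of $U$. For every probabilistic machine $M$ there is a constant $c_M$ with the following property. If $M(1^n,a)$ runs in time $\theta\ge n+|a|+2$ and $t\ge\theta^{c_M}$, then for every set $E$,
$$\Pr_r[U^t(1^n;r)\in E]\ge2^{-2|a|-c_M}\Pr[M(1^n,a)\in E].\tag{3}$$
Indeed, $r$ begins with a self-delimiting description of $(M,a)$ with probability at least $2^{-2|a|-c_M}$.

Apply (3) to machines that print a random string, or a circuit that outputs it. This gives an integer $c_0$ such that $uK^t(x),sK^t(x)\le n+O(1)$ whenever $n\ge2$ and $t\ge n^{c_0}$. We define
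$$qcd(x)=\max\big(\{0\}\cup\{uK^t(x)-quK^t(x):n^{c_0}\le t\le2^{n^{2/3}}\}\big).$$

**Lemma 3.2 (Decoding, after [AC02]).** *There is a PPT algorithm $\mathsf{Rec}$ with the following property. Let $C$ be a quantum circuit with inputs $Z\in\mathbb F_2^{j\times m}$ and $a\in\mathbb F_2^j$, where $j\ge1$. Suppose $y\in\mathbb F_2^m$ satisfies*
$$\Pr_Z[C(Z,Zy)=1]-\Pr_{Z,a}[C(Z,a)=1]\ge2/5.$$
*Then, with probability at least $2^{-j}/(3j)$, $\mathsf{Rec}(C)$ prints a quantum circuit that outputs $y$ with probability at least $1/(7j^2)$.*

*Proof.* $\mathsf{Rec}$ picks $i\in[j]$, all rows of $Z$ except the $i$th, and all bits of $a$ except the $i$th, uniformly at random. Let $p_\beta(z)$ be the acceptance probability of $C$ when the missing row is $z$ and the missing bit is $\beta$. Put $\varphi=p_0-p_1$.

Let $A$ be the unitary that prepares a uniform superposition over $\beta$ and runs $C$ coherently on copies of $z$ and $\beta$. Let $S$ apply the phase $(-1)^{\beta+1+o}$, where $o$ is the output bit of $C$. Then
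$$\langle z,0|A^\dagger SA|z',0\rangle=\delta_{zz'}\varphi(z).$$
The printed circuit starts from the zero state, applies $A^\dagger SA$ between two Hadamard transforms on $z$, and measures $z$. It outputs $y$ with probability at least $\widehat\varphi(y)^2$, where $\widehat\varphi(y)=\mathbb E_z[(-1)^{z\cdot y}\varphi(z)]$.

Suppose for the moment that the first $i-1$ bits of $a$ are set to those of $Zy$. Replacing the uniform $i$th bit by the correct one raises the acceptance probability by $\mathbb E[\widehat\varphi(y)\mid i]/2$. These increments sum to at least $2/5$, so $\mathbb E[\widehat\varphi(y)]\ge4/(5j)$. Since $\widehat\varphi(y)\le1$, we have $\widehat\varphi(y)\ge2/(5j)$ with probability at least $2/(5j)$. Finally, for each $i$ and each choice of rows, $\mathsf{Rec}$ guesses those $i-1$ bits with probability at least $2^{-j}$. $\square$

## 4 Worst-Case Algorithms through Quantum Computational Depth

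**Theorem 4.1 (Restatement of Theorems 1.1 and 1.3).** *The following hold relative to every classical oracle. Let $L\in\mathsf{UP}$.*

1. *If $\mathsf{DistNP}\subseteq\mathsf{AvgBQP}$, then a quantum algorithm finds the witness of each $x\in L\cap\{0,1\}^n$ in expected time $2^{qcd(x)/2+O(n/\log n)}$, and $L\in\mathsf{BQTIME}(2^{n/2+O(n/\log n)})$.*
2. *If $\mathsf{DistQCMA}\subseteq\mathsf{AvgBQP}$, then $L\in\mathsf{BQTIME}(2^{O(n/\log n)})$.*

Every $\mathsf{QCMA}$ problem Karp-reduces to the local Hamiltonian problem [KSV02]. Pushing a hard distribution through this reduction gives the last assertion of Theorem 1.3.

Both parts of Theorem 4.1 follow from the next lemma. Fix a verifier $V$ for $L$ that accepts at most one witness $w\in\{0,1\}^{m(n)}$ for each input of length $n$.

**Lemma 4.2.** *Let $(\mathcal C,\kappa)$ be $(\mathsf{NP},uK)$ or $(\mathsf{QCMA},sK)$, and assume $\mathsf{Dist}\mathcal C\subseteq\mathsf{AvgBQP}$. There are an integer $c\ge2$ and a QPT algorithm that, given $x\in L\cap\{0,1\}^n$ and $1^t$ with $n\ge2$ and $t\ge n^{c_0}$, outputs the witness of $x$ with probability at least*
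$$t^{-O(1)}\cdot2^{-\max\{0,\ \kappa^t(x)-sK^{t^c}(x)\}}.$$

*Proof of Theorem 4.1.* Put $t_0=n^{c_0}$, $t_{i+1}=t_i^c$ and $I=\lfloor\log n/(2\log c)\rfloor$. Then $\log t_I=O(\sqrt n\log n)$. The $I$ differences $\kappa^{t_i}(x)-\kappa^{t_{i+1}}(x)$ with $i<I$ sum to at most $n+O(1)$. Hence one of them is at most $O(n/\log n)$.

For $\kappa=sK$, this bounds the exponent in Lemma 4.2 at $t=t_i$. For $\kappa=uK$ and large $n$, inequality (2) gives
$$uK^{t_i}(x)-sK^{t_{i+1}}(x)\le O(n/\log n)+qcd(x)+\log t_{i+1}.$$

Run Lemma 4.2 with $t=t_i$ for a random $i<I$. This takes time $2^{O(\sqrt n\log n)}$. It succeeds with probability at least $2^{-qcd(x)-O(n/\log n)}$ in part 1 and $2^{-O(n/\log n)}$ in part 2.

Success can be checked with $V$. Amplitude amplification with an unknown success probability $p$ finds the witness using $O(p^{-1/2})$ expected calls [BHMT02]. To decide $L$, stop after a constant multiple of the largest possible expected time, using $qcd(x)\le n+O(1)$. $\square$

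*Proof of Lemma 4.2.*

**Notations.** An instance is a tuple $(1^t,n,k,j,h,Z,a,Z',a')$ with $1\le n\le t$ and $0\le j\le k\le t$. Put $j'=k-j+\lceil\log t\rceil+11$. The map $h:\mathbb F_2^{k+3}\to\mathbb F_2^t$ is affine, and
$$Z\in\mathbb F_2^{j\times n},\qquad a\in\mathbb F_2^j,\qquad Z'\in\mathbb F_2^{j'\times m(n)},\qquad a'\in\mathbb F_2^{j'}.$$

In the $\mathsf{QCMA}$ case, say that $v$ *strongly yields* $x'\in\{0,1\}^n$ if $P^t_{h(v)}(x')\ge1/t$, and *weakly yields* it if $P^t_{h(v)}(x')>1/(2t)$. In the $\mathsf{NP}$ case, both terms mean $U^t(1^n;h(v))=x'$.

**Construction.** An instance is a yes-instance of $\Pi$ if there are $v,x',w'$ such that $v$ strongly yields $x'$ and
$$V(x',w')=1,\qquad Zx'=a,\qquad Z'w'=a'.$$
It is a no-instance if there is no such triple even with "weakly". Then $\Pi\in\mathcal C$, since a quantum verifier can estimate $P^t_{h(v)}(x')$ with $O(t^2)$ runs.

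The distribution $\mathcal D_t$ draws $n,k,j$ as uniform $\lceil\log(t+1)\rceil$-bit integers and the remaining entries uniformly. If the triple is invalid, it outputs a fixed no-instance. Each valid triple has probability at least $(2t+2)^{-3}$. Let $H$ be the heuristic for $(\Pi,\mathcal D)$ with $e=100(2t+2)^3$. Conditioned on any valid triple, a sample is a refused no-instance with probability at most $0.01$.

For fixed $(t,n,k,j)$, let $\mathsf{Test}(Z,a,Z',a')$ sample $h$, run $H$ a large constant number of times, and accept if fewer than $3/8$ of the runs output $0$. It accepts yes-instances with probability at least $0.99$, and unrefused no-instances with probability at most $0.01$.

On input $(x,1^t)$, our algorithm guesses $k$ and $j$. It forms the circuit $(Z',a')\mapsto\mathsf{Test}(Z,Zx,Z',a')$, with $Z$ sampled internally. It applies $\mathsf{Rec}$ to this circuit and runs the result.

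**Correctness.** Let $w$ be the witness of $x$, and take $k=\lceil\kappa^t(x)\rceil$. We have $k\le t$, since a nonzero probability over $t$ random bits is at least $2^{-t}$. Let $\alpha_0,\alpha_1,\alpha_2$ be the acceptance probabilities of $\mathsf{Test}$ on
$$(Z,a,Z',a'),\qquad(Z,Zx,Z',a'),\qquad(Z,Zx,Z',Z'w),$$
respectively, where $Z,a,Z',a'$ are uniform.

Each $v$ weakly yields at most $2t$ strings, and each string has at most one witness. So at most $2^{k+4}t$ values of $(a,a')$ fail to give a no-instance. Therefore
$$\alpha_0\le2^{-7}+0.01+0.01<0.03.$$

The values $h(v)$ are uniform and pairwise independent, and the expected number of $v$ that strongly yield $x$ is at least $8$. By Chebyshev's inequality, one exists with probability at least $7/8$. Therefore $\alpha_2>0.86$.

Suppose $\alpha_1\ge0.43$. Then $j\ge1$, and Lemma 3.2 applies with $y=x$ to the circuit $(Z,a)\mapsto\mathsf{Test}(Z,a,Z',a')$, with $Z',a'$ sampled internally. This circuit is computable in time $\mathrm{poly}(t)$ from $1^n$ and the $O(\log t)$ bits of $(t,k,j)$. By (3), for a sufficiently large constant $c$,
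$$sK^{t^c}(x)\le j+c\log t.$$

Now take
$$j=\max\big\{0,\ \min\{k,\ \lceil sK^{t^c}(x)-c\log t\rceil-1\}\big\}.$$
Either $j=0$ or the preceding inequality fails, so $\alpha_1<0.43$. Hence $\alpha_2-\alpha_1>2/5$, and Lemma 3.2 recovers $w$ with probability at least $2^{-j'}/\mathrm{poly}(t)$. Our choice of $j$ gives
$$j'\le\max\{0,\kappa^t(x)-sK^{t^c}(x)\}+O(\log t).$$
Guessing $k$ and $j$ costs another factor $\mathrm{poly}(t)$. $\square$

*Remark 4.3.* If $H$ is classical, the Goldreich–Levin decoder bounds $uK^{t^c}(x)$ in place of $sK^{t^c}(x)$, and no depth term appears. This recovers the classical theorem of [Hir21, GKLO22] relative to every oracle.

## 5 Optimality Relative to a Classical Oracle

**Theorem 5.1 (Restatement of Theorem 1.2).** *For every $0<\epsilon<1/4$ there are a classical oracle and a polynomial $p$ such that the following hold relative to the oracle.*

1. *$(L',\mathcal D)\in\mathsf{AvgBQP}$ for every $L'\in\mathsf{PH}$ and every QPT-samplable $\mathcal D$.*
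2. *There is $L\in\mathsf{UP}\cap\mathsf{coUP}$ such that every quantum algorithm running in time $2^{(1/2-\epsilon)n}$ fails to decide $L$ at all but finitely many lengths $n$.*
3. *For $y\in\{0,1\}^{10n}$, every quantum algorithm running in time $2^{(1/2-\epsilon)n}$ fails, at all but finitely many $n$, to distinguish $K^{p(n)}(y)\le2n$ from $K^{2^n}(y)>5n$.*

### 5.1 Construction of the Oracle

**Notations.** Put
$$\eta=\epsilon/2,\qquad m_n=\lceil(1-3\eta)n\rceil,\qquad s_j=2^{2^j},\qquad k_j=s_j^{11}\quad(j\ge1).$$
A length $n$ is *active at level $j$* if $s_j^{32}\le2^{\eta n}$. For large $n$, let $J(n)$ be the last level at which $n$ is active.

**Witnesses.** For each nonempty string $x$, of length $n$, independently choose uniform strings
$$f(x)\in\{0,1\}^{m_n},\qquad g_0(x),g_1(x)\in\{0,1\}^{10n}.$$
Let $b(x)$ be the first bit of $f(x)$. The first two parts of the oracle are
$$W(x,v)=[v=f(x)],\qquad G(x,v,i)=[v=f(x)]\wedge\big(g_{b(x)}(x)\big)_i.$$
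The language $L=\{x:b(x)=1\}$ lies in $\mathsf{UP}\cap\mathsf{coUP}$.

**Hidden sets.** Put each string of length $n$ into $X_0$ independently with probability $2^{-m_n-\eta n}$. Obtain $X_j$ from $X_{j-1}$ in two steps. First delete all strings whose length is inactive at level $j$. Then keep each remaining string independently with probability $s_j^{-16}$.

**Queries.** A query $q$ is a quantified Boolean circuit with oracle gates and no free variables. Suppose it has $d$ quantifier blocks and description length $s$. It reads only addresses of length at most $s$.

As a function of the oracle bits, $q$ has a circuit of depth $d+2$ and size $2^{O(s)}$. To see this, expand the quantifiers and write each remaining decision tree as a DNF. When $g_0,g_1$ are fixed, each bit of $W$ and $G$ is zero or a conjunction of literals of $f$. Hence, as a function of the bits of $f$ with all else fixed, $q$ has depth $d+3$ and size $2^{O(s)}$.

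By Theorem 2.4, this function satisfies (1) with $\tau=(c_1s)^{d+2}$, for an absolute integer $c_1\ge2$. Call $q$ a *level-$j$ query* if $(c_1s)^{d+2}\le s_j$. There are at most $2^{s_j}$ such queries, and each has $d\le\log s_j$.

**Certificates.** The third part of the oracle consists of *stored strings*, defined level by level. Those of level $j$ occupy addresses of length $s_j^{\lceil32/\eta\rceil}$. A level-$j$ query can therefore see stored strings only from earlier levels.

The *free bits* at level $j$ are the bits of $f(x)$ for those $x\in X_0$ whose length is active at level $j$ and less than $s_j$. For an assignment $z$ to the free bits, let $q(z)$ be the value of $q$ after these bits are replaced by $z$. This replacement changes $W$ and $G$ accordingly and leaves all stored strings unchanged. The true value of $q$ is written $q(f)$.

A *local certificate* for the value $\beta$ is an assignment $\sigma$ to at most $k_j$ free bits such that
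$$q(z)=\beta\quad\text{for every }z\text{ extending }\sigma\text{ with at most }2k_j\text{ ones.}$$
Two local certificates that agree with $f$ have the same value. Indeed, the assignment whose ones are exactly the ones of either certificate extends both, and has at most $2k_j$ ones.

**The tables.** For a level-$j$ query $q$, set $T_j(q)=\beta$ if some local certificate for $\beta$ agrees with $f$ and uses no bit of any $f(x)$ with $x\in X_j$. Otherwise set $T_j(q)=\bot$. Two properties follow directly.

- **(P1)** Given the hidden sets, $g_0$, $g_1$ and the earlier stored strings, $T_j$ depends on $f$ only outside $X_j$.
- **(P2)** Apart from the earlier stored strings, $T_j$ depends only on data attached to strings $x$ with $|x|<s_j$.

**Storage.** Write each $T_j(q)$ as two bits, and put $u=s_j^3$. Store a zero as $u^4$ fresh uniform strings of length $2^{u+1}$, and a one as $u^4$ fresh samples of $\mathcal F_u$. At the finitely many levels where Theorem 2.5 does not apply, use uniform strings. The three parts of the oracle have distinct address prefixes, and unused addresses hold zero.

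### 5.2 Proof of Theorem 5.1

Each of the following claims holds with probability one. Their proofs are in Section 5.4. Let $S_1,S_2,\ldots$ enumerate the QPT oracle samplers.

**Claim 5.2.** *For all large $j$, every entry $T_j(q)$ can be read with probability at least $0.98$ in quantum time $\mathrm{poly}(s_j)$.*

**Claim 5.3.** *For all large $j$, the following event $E_j$ holds: every level-$j$ query $q$ has a local certificate for $q(f)$ that agrees with $f$. In particular, $T_j(q)\in\{q(f),\bot\}$.*

**Claim 5.4.** *For all large $j$ and all $i,n\le s_j$ such that $S_i(1^n)$ runs in time $s_j$,*
$$\Pr_{q\leftarrow S_i(1^n)}[q\text{ is a level-}j\text{ query and }T_j(q)=\bot]\le1/s_j.$$

**Claim 5.5.** *Let $y(x)$ be either the map $x\mapsto x$ or the map $x\mapsto g_1(x)$. Let $A$ be a quantum algorithm that runs in time $2^{(1/2-\epsilon)n}$ on the inputs $y(x)$ with $|x|=n$. For all large $n$, there is $x\in\{0,1\}^n$ with $\Pr[A(y(x))=b(x)]<2/3$.*

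**Claim 5.6.** *For all large $n$ and all $x\in\{0,1\}^n$, we have $K^{2^n}(g_{1-b(x)}(x))>5n$.*

Fix an oracle for which all five claims hold.

**Average-case easiness.** Let $L'\in\mathsf{PH}$ and let $\mathcal D$ be QPT-samplable. In polynomial time we can map an instance $y$ to a query $q_y$ with value $L'(y)$ and a constant number of quantifier blocks. Let $S_i(1^n)$ be the sampler that outputs $q_y$ for $y\leftarrow\mathcal D_n$.

On input $(y,1^n,1^e)$, choose the least $j$ such that:

- $j$ exceeds a fixed constant beyond which Claims 5.2–5.4 apply;
- $s_j\ge\max\{i,n,e\}$;
- $s_j\ge\pi(n)$, where $\pi$ is a fixed polynomial bounding both the running time of $S_i$ and the quantity $(c_1s)^{d+2}$ for its outputs.

Since $s_{j+1}=s_j^2$, we have $s_j=\mathrm{poly}(n,e)$. Read and output $T_j(q_y)$, or output $\bot$ if $q_y$ is not a level-$j$ query. Claims 5.2 and 5.3 give the first condition of Definition 2.1. Claims 5.2 and 5.4 give the second.

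**Worst-case hardness.** Part 2 is Claim 5.5 with $y(x)=x$.

For part 3, take $y(x)=g_1(x)$. If $b(x)=1$, a program containing $x$ and $f(x)$ reads $y(x)$ from $G$ in polynomial time. Its length is $n+m_n+O(\log n)\le2n$ for large $n$. If $b(x)=0$, then $K^{2^n}(y(x))>5n$ by Claim 5.6. Distinguishing the two cases therefore computes $b(x)$, which Claim 5.5 forbids. $\square$

*Remark 5.7.* Combine Theorem 5.1 with Theorem 4.1. Relative to this oracle, every large length $n$ has an instance with $qcd(x)>(1-3\epsilon)n$. Moreover, $\mathsf{DistQCMA}\not\subseteq\mathsf{AvgBQP}$, although $\mathsf{DistPH}\subseteq\mathsf{AvgBQP}$.

### 5.3 Restrictions and Hiding

The first lemma treats restrictions that leave whole blocks of bits free. Its hypothesis loses the factor $2^m$ only once, whatever the circuit depth. This is the source of the exponent $1/2-\epsilon$.

**Lemma 5.8 (Block restrictions).** *Let $\Phi$ be a $\pm1$-valued function satisfying (1), whose input is divided into blocks. Block $a$ has $m_a$ bits. Choose a uniform input $f$, and independently put each block $a$ into a set $X$ with probability $p_a$. Assume*
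$$\lambda:=\max_a p_a2^{m_a}\le1/(16\tau).$$
*Fix the blocks outside $X$ according to $f$. Except with probability $3\cdot2^{-r}$, the resulting function is a sum of real functions, each depending on fewer than $r$ blocks.*

*Proof.* For a set $A$ of blocks and an assignment $w$ to them, define the integer
$$\Delta_{A,w}(f)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\Phi(f^{A'\leftarrow w}).$$
Here $f^{A'\leftarrow w}$ is $f$ with the blocks in $A'$ overwritten by $w$. For every $z$ that agrees with $f$ outside $X$, Möbius inversion gives
$$\Phi(z)=\sum_{A\subseteq X}\Delta_{A,z_A}(f).$$
If the conclusion fails, then some term with $|A|\ge r$ is nonzero. In that case
$$Y:=\sum_{A\subseteq X}2^{|A|}\sum_w\Delta_{A,w}(f)^2\ge2^r.$$
By Markov's inequality, it suffices to prove $\mathbb E[Y]\le3$.

Write a Fourier character as $\chi_B=\prod_a\chi_{B_a}$, where $B_a$ is the part of $B$ in block $a$. Its contribution to $\Delta_{A,w}(f)$ is $\widehat\Phi(B)$ times
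$$\prod_{a\in A}\big(\chi_{B_a}(w_a)-\chi_{B_a}(f_a)\big)\prod_{a\notin A}\chi_{B_a}(f_a).$$
This vanishes unless $B$ meets every block in $A$. For uniform $(f,w)$, the nonvanishing products are pairwise orthogonal and have squared norm $2^{|A|}$. Consequently,
$$\mathbb E[Y]=\sum_B\widehat\Phi(B)^2\prod_{a:B_a\ne\emptyset}\big(1+4p_a2^{m_a}\big)\le\sum_B\widehat\Phi(B)^2(1+4\lambda)^{|B|}.$$
Summation by parts, (1), and $4\lambda\le1/(4\tau)$ give
$$\mathbb E[Y]\le1+8\lambda\sum_{k\ge1}e^{4\lambda k}2^{-k/\tau}\le1+8\lambda\sum_{k\ge1}e^{-0.44k/\tau}\le1+\frac{8\lambda\tau}{0.44}<3.\qquad\square$$

The second lemma is a hybrid argument in the style of [AIK22]. It applies even though each table depends on earlier stored strings.

**Lemma 5.9 (Hiding).** *Let $i_0$ be large. Condition on $f,g_0,g_1$, all hidden sets, and the stored strings below level $i_0$. Let $\Gamma$ be a circuit of size $S$ and depth $D$ on the remaining stored bits, possibly depending on the conditioned data. Suppose*
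$$D\log(c_F\log S)\le s_{i_0}^3/16.$$
*Then replacing those stored bits by independent uniform bits changes the acceptance probability of $\Gamma$ by at most $2^{-s_{i_0}^3/4}$.*

*Proof.* The circuit reads finitely many levels. Order their stored strings by level, and replace them by uniform strings one at a time, starting with the last.

At each step, condition on all earlier strings. The current string is then either uniform or distributed as $\mathcal F_{s_i^3}$, where $i$ is its level. All later strings are already independent and uniform, so they can be fixed. Theorem 2.5 therefore bounds the total change by
$$\sum_{i\ge i_0}2^{s_i+1}s_i^{12}\cdot2^{s_{i_0}^3/8-s_i^3/2}\le2^{-s_{i_0}^3/4}.\qquad\square$$

### 5.4 Proofs of the Claims

In each proof we obtain summable failure probabilities. The claim then follows from the Borel–Cantelli lemma.

*Proof of Claim 5.2.* To read a stored bit, run the algorithm of Theorem 2.5 on each of its $u^4$ strings. Compare the fraction of acceptances with $1/2+\gamma/(2u)$. By Hoeffding's inequality, the error probability over the strings and the measurements is $2^{-\Omega(u^2)}$.

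By Markov's inequality, the probability that the strings make the decoding error exceed $0.01$ is also $2^{-\Omega(u^2)}$. A union bound over the at most $2^{s_j+1}$ bits encoded at level $j$ gives a summable bound. $\square$

*Proof of Claim 5.3.* Let $n_j\ge\log s_j$ be the least length active at level $j$. Let $i_0$ be the least level with $s_{i_0}>n_j$. By (P2) and induction, the stored strings below level $i_0$ are generated only from data at lengths less than $n_j$.

We first check that $E_j$ is computed by a shallow circuit on the stored bits when the other data are fixed. The event says that for every $q$ there are $\beta$ and $\sigma$, with $\sigma$ agreeing with $f$, such that $q(f)=\beta$ and $q(z)=\beta$ for every low-weight extension $z$ of $\sigma$.

There are at most $4^{s_j}$ free bits. Hence there are $2^{O(s_jk_j)}$ choices of $\sigma$ and of $z$. The resulting circuit has size $S=2^{O(s_j^{12})}$ and depth $D=O(\log s_j)$. Since
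$$D\log(c_F\log S)=O(\log^2s_j)=O(s_{i_0}^2),$$
Lemma 5.9 applies for large $j$. At a cost of $2^{-(\log s_j)^3/4}$, we may replace all stored strings from level $i_0$ onward by uniform strings.

In this new experiment, condition on all stored strings, on $g_0,g_1$, and on the data at lengths below $n_j$. At lengths $n_j\le n<s_j$, the values $f(x)$ and the indicators of $x\in X_0$ retain their original independent distributions.

Apply Lemma 5.8 to a level-$j$ query, with the values $f(x)$ as blocks. We may take $\tau=s_j$, and
$$\lambda\le2^{-\eta n_j}\le s_j^{-32}\le1/(16s_j).$$
Take $r=2s_j$ and a union bound over the queries. Except with probability $3\cdot2^{-s_j}$, every function $z\mapsto q(z)$ is a sum of functions of fewer than $2s_j$ blocks.

Each block has at most $s_j$ bits, so these functions have degree at most $2s_j^2$. By Lemma 2.3 they have decision trees of depth at most $32s_j^8\le k_j$. The path followed by $f$ is a local certificate for $q(f)$. Returning to the real experiment,
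$$\Pr[\neg E_j]\le3\cdot2^{-s_j}+2^{-(\log s_j)^3/4}.\qquad\square$$

*Proof of Claim 5.4.* Condition on $f,g_0,g_1$, on $X_0,\ldots,X_{j-1}$, and on the stored strings below level $j$. These data determine $E_j$ and the output distribution of every sampler running in time $s_j$. The coins that thin $X_{j-1}$ to $X_j$ remain independent.

Suppose $E_j$ holds, and fix one of its certificates for each query $q$. We can have $T_j(q)=\bot$ only if that certificate uses some $f(x)$ with $x\in X_j$. This has probability at most $k_js_j^{-16}=s_j^{-5}$.

For each pair $(i,n)$, the refusal probability thus has expectation at most $s_j^{-5}$. It exceeds $1/s_j$ with probability at most $s_j^{-4}$. There are at most $s_j^2$ pairs, so the claim fails at level $j$ with probability at most $\Pr[\neg E_j]+s_j^{-2}$. $\square$

*Proof of Claim 5.5.* There are countably many algorithms, so fix $A$ and the map $y$. Put $J=J(n)$ and $R=2^{(1/2-\epsilon)n}$. We have
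$$\prod_{j\le J}s_j^{-16}\ge s_J^{-32}\ge2^{-\eta n}.$$
Thus $|X_J\cap\{0,1\}^n|$ is binomial with mean at least $2^{\eta n-1}$. By a Chernoff bound, it is at least $n$ except with summable probability. Let $x_1,\ldots,x_n$ be the first $n$ elements of this set.

Condition on all hidden sets, on $g_0,g_1$, on $f$ outside $\{x_1,\ldots,x_n\}$, and on the stored strings of levels at most $J$. Each $x_i$ belongs to $X_j$ for all $j\le J$. By (P1) and induction on the level, $f(x_1),\ldots,f(x_n)$ remain independent and uniform.

The inputs $y(x_i)$ are now fixed. Moreover, $A$ cannot reach a higher level, because its addresses have length at least $s_{J+1}^{32/\eta}>2^n$.

Let $O^-$ be the oracle with $W(x_i,\cdot)$ and $G(x_i,\cdot,\cdot)$ set to zero for every $i$. On the addresses that $A$ can reach, $O^-$ is determined by the conditioned data. At each such address, the real oracle differs from $O^-$ with probability at most $2^{-m_n}$.

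Consider the run of $A$ on $y(x_i)$ with oracle $O^-$. The quantity $\mu$ of Lemma 2.2 has expectation at most $R2^{-m_n}$. By Markov's inequality, passing to the real oracle changes the acceptance probability by $1/6$ or more with probability at most
$$144R^22^{-m_n}\le144\cdot2^{-\eta n}.$$

Suppose no such change occurs for any $i$, and $A$ computes every $b(x_i)$ with probability at least $2/3$. Then each $b(x_i)$ equals the strict majority output of $A$ with oracle $O^-$. These outputs are fixed by the conditioning, so all $n$ equalities hold with probability at most $2^{-n}$.

Therefore, given $x_1,\ldots,x_n$, the algorithm succeeds on the entire length with probability at most $2^{-n}+144n2^{-\eta n}$. $\square$

*Proof of Claim 5.6.* Let $i_0$ be the least level with $s_{i_0}>n$. A program running in time $2^n$ is a decision tree of depth at most $2^n$ on the stored bits. Hence, with the other data fixed, failure of the claim at length $n$ is computed by a DNF of size $2^{2^n+O(n)}$.

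Lemma 5.9 applies for large $n$. Replacing the stored strings from level $i_0$ onward by uniform strings changes the failure probability by at most $2^{-n^3/4}$.

After this replacement, (P2) shows that each $g_{1-b(x)}(x)$ with $|x|=n$ is uniform and independent of the oracle. There are fewer than $2^{5n+1}$ programs of length at most $5n$. The failure probability in the new experiment is thus at most $2^n\cdot2^{5n+1}\cdot2^{-10n}$. $\square$
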